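# A Tight Trade-off between Shortest-Path Searches and Approximation for Group Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable solvers for the Group Steiner Tree Problem (GSTP) learn about the graph through runs of Dijkstra's algorithm, which we call searches. With $g$ groups, MonoGST achieves ratio $O(\sqrt g)$ using one search per group and one per candidate root. We ask what ratio $q$ searches can achieve on an undirected graph with $n$ vertices and $m$ edges. For randomized algorithms that access the edges only through searches, with other computation unrestricted, the answer is $\Theta(\sqrt{g/\log q})$. It becomes $\Theta((g/\log q)^{1/3})$ when a root is given. These bounds hold for $\mathrm{poly}(g,\log n)\le q\le 2^g$, with the lower bounds requiring $n>(g+2)^g$. We also obtain ratio $O(\sqrt g)$ without enumerating roots, and $O(g^{1/3})$ with a given root, in randomized time $(m+n)\,\mathrm{poly}(g,\log n)$ under real arithmetic.

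## 1 INTRODUCTION

In the Group Steiner Tree Problem (GSTP), the input is an edge-weighted undirected graph and $g$ vertex sets called groups. We seek a lightest tree that meets every group.

**Application Scenarios.** In keyword search and team formation, a group consists of the entities matching a keyword or the experts having a skill [10, 18]. Queries have few groups, but the graph and the groups can be huge. An algorithm's cost is therefore governed by how often it traverses the graph, and its guarantee should depend only on $g$.

**Motivation.** The 1-star algorithm [15] uses $g$ single-source shortest-path computations, or *searches*, and has ratio $g-1$. MonoGST, due to Yang, Chen, He, and Cheng [18], has ratio $O(\sqrt g)$ but also searches from each of the $n_1$ vertices of the smallest group. MonoGST+ suspends these extra searches early, although its worst-case bound still counts all of them, and $n_1$ may be $\Theta(n)$. At the other extreme, the subset dynamic program behind DPBF [10] is exact with $2^g$ searches.

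These algorithms suggest a question: *what is the best ratio achievable with $q$ searches?* In particular, does ratio $O(\sqrt g)$ require root enumeration, and can a known root be put to better use?

**Our Work.** We determine the trade-off up to constant factors. Table 1 summarizes the bounds. All our algorithms are randomized.

- **RelinkGST** achieves ratio $O(\sqrt g)$ with $\mathrm{poly}(g,\log n)$ searches and $(m+n)\,\mathrm{poly}(g,\log n)$ time, whatever the group sizes (Theorem 1). With a given root, the same resources give $O(g^{1/3})$ (Theorem 3). Within this time, we know of no earlier ratio with exponent below $1$ in general, or below $1/2$ with a root.
- **RelinkGST+** uses $2^b\,\mathrm{poly}(g,\log n)$ searches, for any $1\le b\le g$. Its ratio is $O(\sqrt{g/b})$, or $O((g/b)^{1/3})$ with a root (Theorems 2 and 3). Its computation between searches is exponential in $g$.
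- **Both ratios are optimal** for $\log g\le b\le g$ among algorithms that access the edges only through searches. The hard graphs have $\log n=O(g\log g)$, and no complexity assumption is needed (Theorem 4).

Table 1: Searches and approximation ratios.

| Algorithm | Searches | Ratio | Ratio with a root |
|---|---|---|---|
| Subset dynamic program [10] | $2^g$ | $1$ | $1$ |
| Belgi–Nutov [5] | $n$ (all pairs) | $O(\log^2g)$ | $O(\log^2g)$ |
| MonoGST [18] | $g-1+n_1$ | $O(\sqrt g)$ | $O(\sqrt g)$ |
| 1-star [15] | $g$ | $g-1$ | $g-1$ |
| RelinkGST (ours) | $\mathrm{poly}(g,\log n)$ | $O(\sqrt g)$ | $O(g^{1/3})$ |
| RelinkGST+ (ours) | $2^b\,\mathrm{poly}(g,\log n)$ | $O(\sqrt{g/b})$ | $O((g/b)^{1/3})$ |
| Lower bound (ours) | $2^b$, $\ \log g\le b\le g$ | $\Omega(\sqrt{g/b})$ | $\Omega((g/b)^{1/3})$ |

## 2 PRELIMINARIES

### 2.1 Notation

The graph $G=\langle V,E,w\rangle$ is undirected and connected, with nonnegative weights and shortest-path distance $\mathrm{dist}$. The groups $K_1,\dots,K_g$ are nonempty, and $g\ge2$. A GST is a tree meeting every group, and $\mathrm{OPT}$ is the least weight of a GST. An instance is *rooted* if $K_1=\{r\}$. A randomized algorithm has ratio $\rho\ge1$ if, on every instance, it returns a GST of weight at most $\rho\,\mathrm{OPT}$ with probability at least $2/3$. We write $\log$ for the binary logarithm.

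A *terminal* is a pair $x=(i,v)$ with $v\in K_i$. It is located at $v$ and has group $\mathrm{grp}(x)=i$. The set $X$ of terminals has size $N\le gn$. A *route* is a sequence of $g$ terminals from distinct groups. Its cost is the sum, over consecutive terminals $x,y$, of
$$\mathrm{step}(x,y)=\mathrm{dist}(x,y)+\mathrm{toll}(y).$$
Tolls are known nonnegative numbers. They are zero except in Section 4.4.

### 2.2 Searches

A *search* takes offsets $p:V\to\mathbb R\cup\{\infty\}$, not all infinite. It returns all labels
$$D(v)=\min_u\,\bigl(p(u)+\mathrm{dist}(u,v)\bigr)$$
and a forest of shortest paths realizing them. This is one run of Dijkstra's algorithm from a virtual source, taking $O(m+n\log n)$ time. A *search algorithm* knows $V$ and the groups, and learns about $E$ and $w$ only through adaptively chosen searches. With $g-1$ searches, it can turn a route into a GST of weight at most the route's cost.

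Our algorithms work under any tie-breaking rule. Our lower bound uses positive weights and the following rule: $v$ has no parent if $D(v)=p(v)$, and otherwise its parent is the lowest-numbered neighbor $u$ with $D(u)+w(uv)=D(v)$. Time bounds count real arithmetic, exponentials, logarithms, and uniform random draws at unit cost.

### 2.3 Exponential Weights

The Hedge algorithm maintains a distribution $\lambda_t$ on a finite set $\Omega$. It weights each element proportionally to the exponential of a fixed negative multiple of its past loss. With the standard tuning [6, Theorem 2.2], for every sequence of losses $\ell_1,\dots,\ell_I$ with values in an interval of length $A$, and every $\omega\in\Omega$,
$$\sum_{t=1}^I\langle\lambda_t,\ell_t\rangle\le\sum_{t=1}^I\ell_t(\omega)+A\sqrt{I\ln|\Omega|/2}.\tag{1}$$

## 3 RelinkGST: A BASIC ALGORITHM

### 3.1 Basic Idea

Visiting the terminals of an optimum tree in random order can cost $\Theta(g)\,\mathrm{OPT}$. However, two partial routes that have visited the same *set* of groups can exchange their continuations. Making these exchanges optimally reduces the expected cost to $O(\sqrt g)\,\mathrm{OPT}$.

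The reduced cost is convex in the distribution of routes. We can therefore *learn a good distribution over all terminals at once*, testing it on random sets of groups. No root is ever chosen.

### 3.2 Algorithm Design

**Plans.** A *plan* $\omega$ is a distribution over routes $(x_1,\dots,x_g)$. Let $R_j$ be the set of groups of the first $j$ terminals. For $R\subset[g]$ of size $1\le j<g$, define
$$\alpha_R^\omega(x)=\Pr[R_j=R,\ x_j=x],\qquad \beta_R^\omega(y)=\Pr[R_j=R,\ x_{j+1}=y].$$
Both measures have mass $\mu^\omega(R)=\Pr[R_j=R]$. All three quantities are taken to be zero for $R=\emptyset$ and $R=[g]$. They are linear in $\omega$, and $\sum_R\mu^\omega(R)=g-1$. When $\mu^\omega(R)>0$, a bar denotes normalization to mass one.

Let $W(\alpha,\beta)$ be the least cost of transporting $\alpha$ to $\beta$, at price $\mathrm{step}(x,y)$ per unit moved from $x$ to $y$. The *relinking cost* of a plan is
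$$\Phi(\omega)=\sum_RW(\alpha_R^\omega,\beta_R^\omega).$$
The plan itself supplies a transport for each $R$, so $\Phi(\omega)$ is at most its expected route cost.

Let $\mathcal D$ be a distribution on subsets of $[g]$, and let $Z\ge1$. Call $R$ *heavy* for $\omega$ if $\mu^\omega(R)>Z\mathcal D(R)$. A finite family $\Omega$ of plans is *$Z$-spread* under $\mathcal D$ if, for each $\omega\in\Omega$, the heavy sets have total $\mu^\omega$-mass at most $1/100$.

**Algorithm 1 (Relink).** Given a budget $B>0$, use the truncated cost
$$c(x,y)=\min\{1,\ \mathrm{step}(x,y)/(10B)\}.$$
The subroutine $\mathtt{Transport}(\omega,R)$, described in Section 3.3, approximately transports $\bar\alpha_R^\omega$ to $\bar\beta_R^\omega$ with accuracy $\delta=1/(10g)$. It returns a stochastic matrix $P$ and dual potentials $\phi,\psi$. If $\mu^\omega(R)=0$, it returns only $\phi=\psi=0$.

> **Input:** A family $\Omega$ that is $Z$-spread under $\mathcal D$; a budget $B$.
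>
> 1. For $t=1,\dots,I$, where $I=\lceil800Z^2\ln(2|\Omega|)\rceil$:
>    - Let $\omega_t$ be the mixture of the plans under Hedge's distribution $\lambda_t$.
>    - Draw $R\sim\mathcal D$ and obtain $\phi,\psi$ from $\mathtt{Transport}(\omega_t,R)$.
>    - Set $\ell_t(\omega)=(\langle\phi,\alpha_R^\omega\rangle+\langle\psi,\beta_R^\omega\rangle)/\mathcal D(R)$, except that $\ell_t(\omega)=0$ if $R$ is heavy for $\omega$.
> 2. Choose $\omega$ uniformly from $\omega_1,\dots,\omega_I$. Draw $x_1$ from the law of its first terminal.
> 3. For $j=1,\dots,g-1$, with $R$ the set of groups visited so far:
>    - Abort if $\mu^\omega(R)=0$. Otherwise obtain $P_R$ from $\mathtt{Transport}(\omega,R)$.
>    - Draw $x_{j+1}\sim P_R(x_j,\cdot)$. Abort if $\mathrm{grp}(x_{j+1})\in R$.
> 4. Return the route if it costs less than $10B$. Otherwise abort.

**RelinkGST.** We use *uniform plans*: for each choice of one terminal per group, visit the chosen terminals in uniformly random order. Here $\mu^\omega(R)=1/\binom g{|R|}$ for every nonempty proper $R$. This family is $g$-spread under $\mathcal D=\mu^\omega/(g-1)$, with no heavy sets.

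With $g$ searches, compute $B_0=\min_v\max_i\mathrm{dist}(v,K_i)$. Joining the minimizer to all groups gives a GST of weight at most $gB_0$, so $B_0\le\mathrm{OPT}\le gB_0$. If $B_0=0$, return this tree. Otherwise, one of the guesses
$$2^jB_0,\qquad 0\le j\le\lceil\log g\rceil,\tag{2}$$
lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. For each guess, run Relink twice with budget $3\sqrt g$ times the guess. Return the lightest GST found.

**Running Example.** Take four singleton groups at positions $1,2,3,4$ on a line, and let $R=\{1,3\}$. Given this prefix set, the uniform plan steps from a random element of $\{1,3\}$ to an independent element of $\{2,4\}$, at mean cost $3/2$. Relinking uses only $1\to2$ and $3\to4$. It costs $1$ and leaves the law of the next terminal unchanged.

### 3.3 Transport by Searches

For any offsets $p$ on $X$, one search computes $\min_y(c(x,y)+p(y))$ for all $x$. Indeed, give terminal $y$ the offset $\mathrm{toll}(y)+10Bp(y)$, keeping the smallest offset at each vertex. Then divide the labels by $10B$ and cap them at $1+\min p$. Similarly, one search computes $\min_x(c(x,y)+p(x))$ for all $y$, with the toll added after the search.

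We combine these operations with entropic smoothing of transport [3], signed gradient steps [17], and Cohen's estimation of sums by exponential minima [8]. For distributions $\alpha,\beta$ on $X$ and a stochastic matrix $P$, put
$$\mathrm{val}(P)=\sum_{x,y}\alpha(x)P(x,y)c(x,y)+\|\alpha P-\beta\|_1.$$

**Lemma 1.** *For $0<\delta<1$, using $O(\delta^{-5}\log N)$ searches and $O(N+n)$ additional time per search, we can compute $\phi,\psi:X\to[-1,1]$ and an implicit stochastic matrix $P$ such that $\phi(x)+\psi(y)\le c(x,y)$ for all $x,y$, and*
$$\mathbb E\bigl[\mathrm{val}(P)-\langle\phi,\alpha\rangle-\langle\psi,\beta\rangle\bigr]\le\delta.$$
*Any row of $P$ is obtained with one further search.*

*Proof.* Set $\gamma=\delta/8$ and $\eta=\gamma/\ln N$. For $z\in\mathbb R^X$, define
$$S_z(x)=\sum_ye^{(z(y)-c(x,y))/\eta},\qquad P_z(x,y)=\frac{e^{(z(y)-c(x,y))/\eta}}{S_z(x)}.$$

*Estimating $\alpha P_z$.* For independent rate-one exponential variables $E_y$, the quantity
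$$\exp\Bigl(\tfrac1\eta\min_y\bigl(c(x,y)-z(y)+\eta\ln E_y\bigr)\Bigr)$$
is exponential with rate $S_z(x)$. One search computes it for all $x$. Let $a(x)$ be the mean of $s=\lceil4/\gamma^2\rceil+2$ independent copies. Then $a(x)S_z(x)$ has mean $1$ and variance $1/s$. Consequently,
$$\tilde\beta(y)=\sum_x\alpha(x)a(x)e^{(z(y)-c(x,y))/\eta}$$
satisfies $\mathbb E\|\tilde\beta-\alpha P_z\|_1\le s^{-1/2}$ and $\mathbb E\|\tilde\beta\|_1=1$.

Apply the same device to the sum over $x$. With $s$ more searches we obtain, for each $y$, $s$ independent exponential variables of rate $\tilde\beta(y)$. Let $\hat\beta(y)$ be $s-1$ divided by their sum. Given $a$, it has mean $\tilde\beta(y)$ and variance $\tilde\beta(y)^2/(s-2)$. Hence
$$\mathbb E\|\hat\beta-\alpha P_z\|_1\le2/\sqrt{s-2}\le\gamma.\tag{3}$$

*Choosing $z$.* Consider
$$F(z)=\langle z,\beta\rangle-\eta\sum_x\alpha(x)\ln S_z(x),\qquad\nabla F(z)=\beta-\alpha P_z.$$
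We have $F(0)\ge-\gamma$. Also $F\le1$, because $\eta\ln S_z(x)\ge\max z-1$. The second derivative along $h\in[-1,1]^X$ is $-1/\eta$ times an average of variances of $h$, so it is at least $-1/\eta$.

Start from $z=0$ and repeatedly add $\eta\gamma h$, where $h=\mathrm{sign}(\beta-\hat\beta)$ uses a fresh estimate. Since
$$\langle\nabla F,h\rangle\ge\|\nabla F\|_1-2\|\hat\beta-\alpha P_z\|_1,$$
Equation (3) shows that a step increases $F$ by at least $\eta\gamma(\|\nabla F\|_1-5\gamma/2)$ in expectation. The total increase is at most $2$. Thus a uniformly chosen iterate among the first $\lceil2/(\eta\gamma^2)\rceil$ satisfies
$$\mathbb E\|\alpha P_z-\beta\|_1\le7\gamma/2.$$
Take $P=P_z$ for this iterate. We have used $O(\gamma^{-5}\log N)$ searches.

*Potentials.* Shift $z$ so that $\max z=0$, which does not change $P$. Two searches give
$$\phi(x)=\min_y(c(x,y)-z(y))\in[0,1],\qquad\psi(y)=\min_x(c(x,y)-\phi(x))\in[-1,1].$$
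These satisfy $\phi(x)+\psi(y)\le c(x,y)$ and $\psi\ge z$. Each row of $P$ has entropy at most $\ln N$, so
$$\sum_yP(x,y)(c(x,y)-z(y))\le-\eta\ln S_z(x)+\eta\ln N\le\phi(x)+\gamma.$$
Average over $\alpha$ and use $\langle z,\alpha P\rangle\le\langle\psi,\beta\rangle+\|\alpha P-\beta\|_1$. This gives
$$\mathrm{val}(P)-\langle\phi,\alpha\rangle-\langle\psi,\beta\rangle\le2\|\alpha P-\beta\|_1+\gamma,$$
whose right side has expectation at most $8\gamma=\delta$. ∎

### 3.4 Algorithm Analysis

**3.4.1 Approximation Ratio.** We first show that errors in the individual transports only add up.

**Lemma 2.** *Fix the plan $\omega$ in step 2 and a matrix $P_R$ for each $R$ with $\mu^\omega(R)>0$. Then Relink aborts with probability at most $\sum_R\mu^\omega(R)\,\mathrm{val}(P_R)$, where $\mathrm{val}(P_R)$ refers to $\bar\alpha^\omega_R,\bar\beta^\omega_R$.*

*Proof.* Omit the superscript $\omega$. For the analysis, whenever the walk draws $y$ at the set $R$, let it stay *alive* with probability $\min\{1,\beta_R(y)/(\alpha_RP_R)(y)\}$.

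We claim that for $|R|<g$, it is alive at terminal $x$ with visited set $R$ with probability at most $\alpha_R(x)$. Equality holds for $|R|=1$. If the claim holds at $R$, the probability of moving from $R$ to $y$ alive is at most $\beta_R(y)$. This is zero if $\mathrm{grp}(y)\in R$. Otherwise, unless the route is now complete, it equals $\alpha_{R'}(y)$ for $R'=R\cup\{\mathrm{grp}(y)\}$. The pair $(R',y)$ determines $R$, so the claim follows by induction. In particular, a walk that stays alive does not abort in step 3.

By the claim, the probability of dying at $R$ is at most $\|\alpha_RP_R-\beta_R\|_1$. The expected total $c$-cost of the steps begun alive is at most $\sum_{R,x,y}\alpha_R(x)P_R(x,y)c(x,y)$. A surviving walk aborts in step 4 only if its total $c$-cost is at least $1$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3.** *Let $\Omega$ be $Z$-spread. Relink makes $O((Z^2\log(2|\Omega|)+g)\,g^5\log N)$ searches. If some $\omega^*\in\Omega$ has $\Phi(\omega^*)\le B$, it returns a route with probability at least $1/2$.*

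*Proof.* The search bound follows from Lemma 1. Condition on the history before round $t$. Let $\phi_R,\psi_R$ be the expected potentials returned by $\mathtt{Transport}(\omega_t,R)$, and define the linear function
$$Y_t(\omega)=\sum_R\bigl(\langle\phi_R,\alpha_R^\omega\rangle+\langle\psi_R,\beta_R^\omega\rangle\bigr).$$
It has three properties.

1. For $\omega\in\Omega$, the conditional mean of $\ell_t(\omega)$ is within $2/100$ of $Y_t(\omega)$. Only heavy sets are omitted, and the potentials lie in $[-1,1]$.
2. We have $Y_t(\omega^*)\le\Phi(\omega^*)/(10B)\le1/10$, because $\phi_R(x)+\psi_R(y)\le\mathrm{step}(x,y)/(10B)$.
3. If step 2 selects $\omega_t$, the abort probability is at most $Y_t(\omega_t)+g\delta$. To see this, imagine all matrices $P_R$ drawn independently in advance, and apply Lemmas 2 and 1.

All losses lie in $[-2Z,2Z]$. Take expectations in (1) and use $Y_t(\omega_t)=\sum_\omega\lambda_t(\omega)Y_t(\omega)$. The overall abort probability is at most
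$$\frac1{10}+\frac4{100}+g\delta+4Z\sqrt{\frac{\ln|\Omega|}{2I}}\le0.34.\qquad∎$$

**Lemma 4.** *Let $x_1,\dots,x_g$ be terminals, one per group, located on a tree $T$. Their uniform plan satisfies $\Phi\le3\sqrt g\,w(T)+\sum_i\mathrm{toll}(x_i)$.*

*Proof.* The tolls paid by a transport depend only on $\beta_R$, and they total at most $\sum_i\mathrm{toll}(x_i)$ over all $R$. For the distances, transport along $T$. The mass that must cross an edge is the absolute difference between the two measures on one side of it.

Fix an edge with $a$ of the chosen terminals on one side. For a uniform $j$-subset $R$, let $H$ count those whose groups lie in $R$. The difference between $\bar\alpha_R$ and $\bar\beta_R$ on that side is
$$\frac Hj-\frac{a-H}{g-j}=\frac g{j(g-j)}\Bigl(H-\frac{aj}g\Bigr).$$
The variable $H$ is hypergeometric, with mean $aj/g$ and variance $\frac{j(g-j)a(g-a)}{g^2(g-1)}$. By Cauchy–Schwarz, the total mass crossing the edge is at most
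$$\sum_{j=1}^{g-1}\sqrt{\frac{a(g-a)}{(g-1)j(g-j)}}\le\frac g{2\sqrt{g-1}}\int_0^g\frac{dt}{\sqrt{t(g-t)}}=\frac{\pi g}{2\sqrt{g-1}}\le3\sqrt g.$$
The comparison with the integral uses convexity. Summing over edges with their weights proves the lemma. ∎

**Theorem 1.** *RelinkGST has ratio $60\sqrt g$. It uses $\mathrm{poly}(g,\log n)$ searches and $(m+n)\,\mathrm{poly}(g,\log n)$ time.*

*Proof.* One budget lies between $3\sqrt g\,\mathrm{OPT}$ and $6\sqrt g\,\mathrm{OPT}$. By Lemmas 3 and 4, one of its two runs succeeds with probability at least $3/4$. The resource bounds are verified next. ∎

**3.4.2 Time Complexity.** Since $Z=g$ and $|\Omega|\le N^g$, all guesses together take $O(g^8\log g\log^2N)$ searches. The loss of the uniform plan that chooses $x_i$ from group $i$ is
$$(g-1)\Bigl(\frac1{|R|}\sum_{i\in R}\phi(x_i)+\frac1{g-|R|}\sum_{i\notin R}\psi(x_i)\Bigr).$$
It has one term per group, so Hedge's distribution is a product of distributions $\nu_i$ on the groups. We store only these factors. The measures $\bar\alpha_R$ and $\bar\beta_R$ are the averages of the $\nu_i$ over $R$ and its complement. Thus the time per search, including all other work, is $O(m+n\log n+N)$.

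## 4 RelinkGST+: AN IMPROVED ALGORITHM

### 4.1 Basic Idea

Lemma 3 does not require the prefix sets to be uniform. It tolerates a bias, at the price of more searches. We exploit this by making several laps around a tour of the optimum tree and *collecting each group on a random lap*. This is a biased inverse riffle shuffle [4]. Fewer laps give a shorter route but more biased prefix sets.

### 4.2 Algorithm Design

For $b\ge1$, put $M=\lceil\sqrt{3g/b}\,\rceil$ and $\rho(g,b)=4M$. Define
$$\theta_t=\frac{t^2}{2M^2},\qquad\theta_{2M-t}=1-\theta_t\qquad(0\le t\le M).$$
Each route $(x_1,\dots,x_g)$ defines a *lap plan*. Every position $i$ independently draws a lap $l_i\in\{1,\dots,2M\}$ with $\Pr[l_i\le t]=\theta_t$. The terminals are then visited in lexicographic order of $(l_i,i)$. There are at most $N^g$ lap plans.

Let $\mathcal D_t$ include each group independently with probability $\bar\theta_t=(\theta_{t-1}+\theta_t)/2$, and let $\mathcal D$ be the average of $\mathcal D_1,\dots,\mathcal D_{2M}$. RelinkGST+ is RelinkGST with these plans, this $\mathcal D$, the $Z$ of Lemma 5, and $\rho(g,b)$ in place of $3\sqrt g$.

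**Running Example.** For six terminals, the laps $(2,1,2,1,1,2)$ give the order $x_2,x_4,x_5,x_1,x_3,x_6$.

### 4.3 Algorithm Analysis

**Lemma 5.** *The lap plans are $Z$-spread under $\mathcal D$ for $Z=800M^3g^2e^{g/M^2}$.*

*Proof.* Fix a lap plan and identify groups with their positions. Every nonempty prefix set has the form $\{j:(l_j,j)\le(t,i)\}$ for one of $2Mg$ pairs $(t,i)$. For a fixed pair, this set has a product law $\mathcal Q_{t,i}$, with marginal $\theta_t$ for $j\le i$ and $\theta_{t-1}$ for $j>i$. By a union bound, $\mu\le\sum_{t,i}\mathcal Q_{t,i}$.

For $t\le M$ and $\theta\in\{\theta_{t-1},\theta_t\}$, we have
$$|\theta-\bar\theta_t|=\frac{2t-1}{4M^2},\qquad\bar\theta_t\ge\frac{(2t-1)^2}{8M^2},\qquad1-\bar\theta_t\ge\frac12.$$
Therefore
$$\frac{\theta^2}{\bar\theta_t}+\frac{(1-\theta)^2}{1-\bar\theta_t}=1+\frac{(\theta-\bar\theta_t)^2}{\bar\theta_t(1-\bar\theta_t)}\le1+\frac1{M^2}.$$
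The same bound holds for $t>M$ by symmetry. Multiplying over the groups and using $\mathcal D\ge\mathcal D_t/(2M)$ gives
$$\sum_R\frac{\mathcal Q_{t,i}(R)^2}{\mathcal D(R)}\le2Me^{g/M^2}.$$
By Cauchy–Schwarz, $\sum_R\mu(R)^2/\mathcal D(R)\le(2Mg)^2\cdot2Me^{g/M^2}=Z/100$. Each heavy set contributes more than $Z\mu(R)$ to this sum, so the heavy mass is at most $1/100$. ∎

**Lemma 6.** *With lap plans, Relink makes $2^b\,\mathrm{poly}(g,\log n)$ searches. Suppose that terminals $x_1,\dots,x_g$, one per group, lie on a tree $T$, and that $B\ge\rho(g,b)\,w(T)+\sum_i\mathrm{toll}(x_i)$. Then Relink returns a route with probability at least $1/2$. For $b=1$, uniform plans also have these properties.*

*Proof.* Since $e^{2g/M^2}\le e^{2b/3}\le2^b$, we have $Z^2\le2^b\,\mathrm{poly}(g)$. Order the terminals along a closed Euler tour of $T$, of length $2w(T)$. Every route of their lap plan is a subsequence of $2M$ laps of this tour, and it pays each toll at most once. Hence this plan has $\Phi\le B$, and Lemma 3 applies. The last assertion follows from Lemma 4 and $3\sqrt g\le\rho(g,1)$. ∎

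**Theorem 2.** *For $1\le b\le g$, RelinkGST+ has ratio $O(\sqrt{g/b})$ and makes $2^b\,\mathrm{poly}(g,\log n)$ searches.*

*Proof.* Repeat the proof of Theorem 1 with Lemma 6. The ratio is $20\rho(g,b)$. ∎

### 4.4 Using a Given Root

Suppose that $K_1=\{r\}$. Like MonoGST, we repeatedly attach a piece to $r$. Our pieces are routes found by Relink, in place of stars. Since we do not know which groups lie close together, we merge groups by random coloring [2].

**Algorithm 2 (rooted version).** For each guess $B$ in (2), start from the tree $\{r\}$. Let $u$ denote the number of uncovered groups.

> 1. While $u>\max\{b,200\}$:
>    - Set $h=\lceil(u/b)^{1/3}\rceil$ and $k=\lfloor u/(6h)\rfloor$.
>    - Give each uncovered group an independent uniform color from $[k]$.
>    - Form an instance with one group per color. It has a terminal $(i,v)$ for each color $i$ and each $v$ with $\mathrm{dist}(r,v)\le B$. The toll is zero if $v$ lies in an uncovered group of color $i$, and $1600B/k$ otherwise.
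>    - Run Relink with budget $16B$. Add the returned route and a shortest path from $r$ to its first terminal.
> 2. If $u>0$, run Relink on $\{r\}$ and the uncovered groups, without tolls and with budget $\rho(u+1,b)B$. Add the returned route.

Each iteration, and step 2, is attempted up to $\lceil4\ln(3g)\rceil$ times with fresh randomness. If all attempts abort, the guess is abandoned. We take a spanning tree of each completed solution and return the lightest GST found.

**Theorem 3.** *For $1\le b\le g$, rooted GSTP admits ratio $O((g/b)^{1/3})$ with $2^b\,\mathrm{poly}(g,\log n)$ searches. It admits ratio $O(g^{1/3})$ in time $(m+n)\,\mathrm{poly}(g,\log n)$.*

*Proof.* Consider a guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and an iteration of step 1. Since $u>200$, we have $k\ge3$.

*Success probability.* An optimum tree lies within distance $B$ of $r$. Mark one visit to each uncovered group on its Euler tour, and cut the tour into $h$ arcs of equal length. One arc holds at least $u/h$ marks, and these lie on a subtree $T$ of weight at most $2B/h$.

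Each color is absent from these marks with probability at most $(1-1/k)^{u/h}\le e^{-6}<1/400$. So, with probability at least $1/2$, at most $k/200$ colors are absent. In that event $T$ carries one terminal per color with total toll at most $8B$.

Moreover, $u\le bh^3$ implies $3k/b\le h^2$, so $\rho(k,b)\,w(T)\le4h\cdot2B/h=8B$. By Lemma 6, an attempt succeeds with probability at least $1/4$. An attempt at step 2 succeeds with probability at least $1/2$. Each stage therefore fails with probability at most $1/(3g)$.

*Weight.* A returned route costs less than $160B$, so an iteration adds weight at most $161B$. After its first terminal, the route has fewer than $k/10$ terminals with nonzero toll. Toll-free terminals of distinct colors meet distinct uncovered groups. The iteration thus covers at least
$$k-1-\frac k{10}\ge\frac k2\ge\frac u{24h}\ge\frac{u^{2/3}b^{1/3}}{48}$$
new groups. By concavity, $u^{1/3}$ drops by at least $b^{1/3}/144$, so there are at most $144(g/b)^{1/3}$ iterations. As in [18], tracking the shrinking number of uncovered groups avoids a logarithmic loss. Step 2 adds $O(B)$ because $\rho(u+1,b)=O(1)$.

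Each guess has at most $g$ stages, which gives success probability at least $2/3$ and the search bound. For the time bound, take $b=1$ and use uniform plans. ∎

## 5 LOWER BOUNDS

### 5.1 Hard Instances

We hide a short GST among random edges. Each hidden edge, taken alone, is distributed like every other edge, so searches are unlikely to notice it.

Fix $g\le q\le2^g$ and an integer $3\le L\le g+2$. Put
$$b=\log q,\qquad\Delta=10Lq,\qquad a=\ln(32\Delta)=\Theta(b),\qquad n_0=L^g.$$
Let $\Gamma$ be the graph on $\mathbb Z_L^g$ joining $v$ to $v+\sigma$ for all $\sigma\in\{\pm1\}^g$. It has $n_02^{g-1}$ edges. Such diagonal tori also appear in the theory of metric cotype [16].

A vertex set *hits* coordinate $i$ if it contains a vertex with $v_i=0$. A subtree of $\Gamma$ with $s\ge0$ edges is *rich* if it hits more than
$$\kappa(s)=6g\sqrt{s+1}/L+(s+1)a$$
coordinates. Group $K_i$ consists of the vertices with $v_i=0$ that are not rich as one-vertex trees. It is nonempty because $\kappa(0)\ge1$.

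For $F\subseteq E(\Gamma)$, the graph $G(F)$ has the edges of $F$ with weight $1$, and a hub $r$ joined to every other vertex with weight $w_0$. To reach any size $n>n_0$, add leaves at the hub that belong to no group.

Let $S$ be a list of $\Delta n_0$ independent uniform edges of $\Gamma$. Let $\mathrm{cl}(S)$ be the set of its edges that lie in no rich tree formed from edges of $S$. By construction,
$$\text{every tree with }s\ge0\text{ edges of }\mathrm{cl}(S)\text{ meets at most }\kappa(s)\text{ of the groups }K_i.\tag{4}$$

Independently choose $v$ and $\sigma$ uniformly, and let $\Pi$ be the path $v,v+\sigma,\dots,v+(L-1)\sigma$. It hits every coordinate. We compare $G(\mathrm{cl}(S))$ with $G(\mathrm{cl}(S)\cup\Pi)$.

### 5.2 Analysis

**Lemma 7.** *A uniform vertex of $\Gamma$ is rich with probability at most $e^{-a}$. A uniform edge $e_0$, independent of $S$, lies in a rich tree of $S\cup\{e_0\}$ with probability at most $e^{-a}$.*

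*Proof.* Fix an abstract rooted tree with $s$ edges. Map it into $\Gamma$ by choosing the root's image and all edge steps independently and uniformly. The $g$ coordinates of this map are independent.

In one coordinate, let $H_v$ be the largest integer sum of steps on a downward path from $v$, allowing the empty path. Then $H_v^2\le\sum_u(\sigma_u+H_u)^2$, where $u$ ranges over the children of $v$ and $\sigma_u$ is the step to $u$. Since $\sigma_u$ has mean zero and is independent of $H_u$, induction gives $\mathbb EH_{\mathrm{root}}^2\le s$.

The same bound holds for the smallest sum. So the sums from the root take at most $1+2\sqrt s$ distinct values in expectation. The root's coordinate is uniform, and hence the coordinate is hit with probability $p\le3\sqrt{s+1}/L$.

The number $Y$ of coordinates hit satisfies $\mathbb Ee^Y\le e^{2gp}$, so $\Pr[Y>\kappa(s)]\le e^{-(s+1)a}$. The case $s=0$ is the first assertion.

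There are at most $4^s$ rooted tree shapes with $s$ edges, each with $n_02^{gs}$ maps. Thus $\Gamma$ has at most $4^sn_02^{gs}e^{-(s+1)a}$ rich subtrees with $s$ edges. A given one contains $e_0$ and has all its other edges in $S$ with probability at most
$$\frac s{n_02^{g-1}}\Bigl(\frac{\Delta}{2^{g-1}}\Bigr)^{s-1}.$$
The total probability is at most
$$\sum_{s\ge1}s\,8^s\Delta^{s-1}e^{-(s+1)a}\le e^{-a}\sum_{s\ge1}(16\Delta e^{-a})^s=e^{-a}.\qquad∎$$

The next proof uses the symmetry argument behind the sampling lemma of Gärtner and Welzl [13].

**Lemma 8.** *Fix a deterministic algorithm making at most $q$ searches. With probability at least $7/8$, it receives identical answers on $G(\mathrm{cl}(S))$ and $G(\mathrm{cl}(S)\cup\Pi)$, and $\Pi$ meets every $K_i$.*

*Proof.* Write $\mathrm{tr}(F)$ for the sequence of answers on $G(F)$. Two facts follow by induction over the searches.

(i) *Deleting an edge that occurs in no returned forest leaves the answers unchanged.* Each forest survives, so the labels stay the same, and no vertex loses its chosen parent.

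(ii) *If $\mathrm{tr}(F\cup\{e\})=\mathrm{tr}(F)$ for each $e\in\Pi$, then $\mathrm{tr}(F\cup\Pi)=\mathrm{tr}(F)$.* The labels differ by at most $1$ across every added edge, so they remain correct. No added edge offers a lower-numbered parent, since it would also do so when added alone.

Append an independent uniform edge $e_0$ to $S$, obtaining $S^+$. Call an entry of $S^+$ *exposed* if its edge occurs only once in the list and belongs to a forest of $\mathrm{tr}(\mathrm{cl}(S^+))$. At most $qn_0$ entries are exposed. The entries are exchangeable, so $e_0$ is exposed with probability at most $q/\Delta$.

Suppose that $e_0$ is not exposed and lies in no rich tree of $S^+$. Then $\mathrm{cl}(S^+)=\mathrm{cl}(S)\cup\{e_0\}$. Either $e_0$ already belongs to $\mathrm{cl}(S)$, or (i) applies. Together with Lemma 7, this shows
$$\Pr\bigl[\mathrm{tr}(\mathrm{cl}(S)\cup\{e_0\})\ne\mathrm{tr}(\mathrm{cl}(S))\bigr]\le q/\Delta+e^{-a}.$$

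Each edge and each vertex of $\Pi$ is uniform and independent of $S$. By (ii) and a union bound, the answers differ or $\Pi$ has a rich vertex with probability at most $L(q/\Delta+2e^{-a})<1/8$. If $\Pi$ has no rich vertex, it meets every $K_i$. ∎

**Theorem 4.** *Let $g\le q\le2^g$ and $n>(g+2)^g$. Every randomized search algorithm making at most $q$ searches on instances with $n$ vertices and $g$ groups has ratio $\Omega(\sqrt{g/\log q})$. On rooted instances, its ratio is $\Omega((g/\log q)^{1/3})$.*

*Proof.* Run an algorithm of ratio $\rho$ on both graphs with the same random bits. With probability at least $1-\frac13-\frac13-\frac18>0$, both runs meet their guarantee and the event of Lemma 8 occurs. The outputs then coincide, so
$$\mathrm{OPT}(G(\mathrm{cl}(S)))\le\rho\cdot\mathrm{OPT}(G(\mathrm{cl}(S)\cup\Pi)).$$

*Without a root.* Take $L=\lceil\sqrt{g/b}\,\rceil+2$ and $w_0=g$. The path $\Pi$ is a GST of weight less than $L$. A GST of $G(\mathrm{cl}(S))$ either uses a hub edge of weight $g$, or has $s$ unit edges with $\kappa(s)\ge g$ by (4). In the latter case,
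$$s+1\ge\min\{L^2/144,\ g/(2a)\}=\Omega(g/b).$$
Since also $\rho\ge1$, we obtain $\rho=\Omega(\sqrt{g/b})$.

*With a root.* Take $L=\lceil(g/b)^{2/3}\rceil+2$ and $w_0=L$, and add the group $\{r\}$. The path $\Pi$ and one hub edge form a GST of weight less than $2L$.

Deleting $r$ from a GST of $G(\mathrm{cl}(S))$ leaves trees with $s_1,s_2,\dots$ edges, and the GST has weight $\sum_j(L+s_j)$. Using (4) and $\sqrt{s+1}\le(L+s)/\sqrt L$, we get
$$g\le\sum_j\kappa(s_j)\le\Bigl(\frac{6g}{L^{3/2}}+a\Bigr)\sum_j(L+s_j)=O(b)\sum_j(L+s_j).$$
The weight is therefore $\Omega(g/b)$, and $\rho=\Omega((g/b)^{1/3})$. This instance has $g+1$ groups. Using $g-1$ coordinates instead changes only the constants. ∎

**Corollary 1.** *There is a constant $C$ such that, for $n>(g+2)^g$ and $(g\log n)^C\le q\le2^g$, the best ratio of a search algorithm with $q$ searches is $\Theta(\sqrt{g/\log q})$. For rooted instances it is $\Theta((g/\log q)^{1/3})$.*

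*Proof.* Combine Theorem 4 with Theorems 2 and 3 for $b=\frac12\log q$. ∎

## 6 RELATED WORK

### 6.1 Sublinear-Approximation Algorithms

The closest work is MonoGST [18]. Charikar et al. [7] obtain ratio $O(g^\varepsilon)$ in polynomial time whose degree grows with $1/\varepsilon$. SpeedSteiner [19] obtains $O(\sqrt g)$ with $O(g)$ shortest-path computations for a given root, even in directed graphs. *RelinkGST removes the need for a root at this ratio, and lowers the exponent to $1/3$ when a root is available.* Both improvements use undirectedness.

### 6.2 Polylogarithmic-Approximation Algorithms

Rounding on trees [12] combined with tree embeddings [11] gives ratio $O(\log^2n\log g)$. Hajiaghayi and Yun [14] improve this to $O(\log n\log g)$ by exchanging the histories of partial walks, and Belgi and Nutov [5] reach $O(\log^2g)$. These polynomial-time algorithms use the full shortest-path metric and enumerate roots. *Theorem 4 shows that a ratio polylogarithmic in $g$ requires $2^{g/\mathrm{polylog}\,g}$ searches in the worst case.* It does not conflict with ratios that depend on $\log n$, since our hard graphs have $\log n\ge g$.

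### 6.3 Exact Algorithms and Their Relaxations

DPBF [10] evaluates states consisting of a vertex and a set of groups. *By Theorem 4, even a constant ratio requires $2^{\Omega(g)}$ searches.* Relink works with such states but examines only sampled sets. Replacing a random trajectory by a Markov chain with the same marginals is a classical idea [9]. Optimizing a restricted family of state distributions by sampling also appears in Markov decision problems [1]. Our contributions to this approach are the two families of plans and their implementation by searches.

## 7 CONCLUSION

In the range of Corollary 1, $q$ shortest-path searches achieve ratio $\Theta(\sqrt{g/\log q})$ for GSTP, and $\Theta((g/\log q)^{1/3})$ when a root is known. In particular, MonoGST's ratio is attainable without root enumeration, in time nearly linear in the graph size and polynomial in $g$.

Several limitations remain. Our polynomial factors are large, and we make no claim of practical speed. RelinkGST+ is efficient only in its number of searches. The lower bound does not cover algorithms that read edges directly. It remains open whether ratio $O(\sqrt g)$ is achievable without a root using $\mathrm{poly}(g)$ searches, with no dependence on $n$.

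## REFERENCES

[1] Y. Abbasi-Yadkori, P. Bartlett, and A. Malek. 2014. Linear programming for large-scale Markov decision problems. In *ICML*.

[2] N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *J. ACM* 42(4).

[3] J. Altschuler, J. Weed, and P. Rigollet. 2017. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NeurIPS*.

[4] D. Bayer and P. Diaconis. 1992. Trailing the dovetail shuffle to its lair. *Ann. Appl. Probab.* 2(2).

[5] A. Belgi and Z. Nutov. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[6] N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[7] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. 1999. Approximation algorithms for directed Steiner problems. *J. Algorithms* 33(1).

[8] E. Cohen. 1997. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55(3).

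[9] C. Derman and R. Strauch. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37(1).

[10] B. Ding, J. X. Yu, S. Wang, L. Qin, X. Zhang, and X. Lin. 2007. Finding top-k min-cost connected trees in databases. In *ICDE*.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69(3).

[12] N. Garg, G. Konjevod, and R. Ravi. 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37(1).

[13] B. Gärtner and E. Welzl. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25(4).

[14] M. Hajiaghayi and C. Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

[15] E. Ihler. 1990. Bounds on the quality of approximate solutions to the group Steiner problem. In *WG*.

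[16] M. Mendel and A. Naor. 2008. Metric cotype. *Ann. of Math.* 168(1).

[17] J. Sherman. 2013. Nearly maximum flows in nearly linear time. In *FOCS*.

[18] Y. Yang, S. Chen, Z. He, and G. Cheng. 2026. A practical sublinear approximation for group Steiner tree. *PVLDB* 19(10), 2630–2642.

[19] G. Zhang, N. Tatti, and A. Gionis. 2025. SpeedSteiner: A fast $O(k^{1/2})$-approximation algorithm for directed Steiner tree. In *CIKM*.
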